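# Who gains from private schools? The joint distribution of potential responses under an unknown assignment rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice between two types of school may depend on the scores that a pupil would obtain in both, although only one score is ever seen. We study a model in which the two potential responses are linear in two covariates, with a nonsingular coefficient matrix and errors independent of the covariates. These covariates affect the choice only through the responses. The joint error distribution is unknown apart from having an exponential moment, and the assignment probability is an unknown function of both responses. We derive an equation for the sample distribution that is linear in the error distribution and does not involve the assignment rule. When the covariates have a positive density on the plane, it identifies the joint distribution of the potential responses for every rule outside two explicit classes. This covers every nonconstant rule that is monotone in each response. For monotone rules that depend on both responses and have exponential tails, we also obtain root-$n$ consistent estimators of the average treatment effect and of every joint moment of the errors. The rate requires a smooth error density and covariates whose tails are sufficiently heavier than those of the errors and the rule.

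## 1. Introduction

People who select their own treatment often do so because of what they expect to get from it. A family comparing a private and a public school is a familiar example. The pupils found in the two sectors then differ in their potential scores, even after adjustment for background characteristics. Two questions arise. Which type of school is better on average? And how much does the answer vary between pupils? The second question concerns the joint distribution of two scores that are never observed together, and even a randomized experiment leaves it open.

Pfeffermann and Landsman (2011), hereafter PL, addressed the first question for Ireland. Within each school type they combined a normal population model with a logistic assignment probability that depends on the score in that type. They showed that the resulting sample distribution is identifiable when the two models differ in a covariate, and they supported their conclusions by testing its fit. Their article leaves two matters unresolved. One is whether the parametric forms can be removed, as its closing paragraph proposes. The other is whether a good fit to the observed data protects the causal conclusion, which they examined by simulation.

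In this article we study both matters in a model where the choice may depend on *both* potential scores. We keep the linear regressions, and we require two continuous covariates that affect the choice only through the scores. Neither the error distribution nor the assignment rule has a parametric form. Under the conditions of Section 2 we obtain the following.

- The joint distribution of the potential responses is identified for every rule outside two explicit classes. Among rules that are monotone in each response, the only exception is the constant rule, that is, ignorable assignment.
- Suppose that a model has a monotone rule that depends on both responses and has exponential tails. If its sample distribution is within $\varepsilon$ of the true one in a suitable weak distance, then its coefficients and joint error moments are within a constant times $\varepsilon$ of the true values. The true rule is unrestricted, and the true coefficients and error distribution range over a compact nonparametric class.
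- If the true rule is of this monotone kind, the error density is smooth and the covariates have sufficiently heavy tails, then the average effect and the conditional variance of the individual effects can be estimated at the rate $n^{-1/2}$.

The results rest on a symmetry. The choice responds in the same way to the explained and the unexplained parts of the scores. If the explained part is given the same distribution as the unexplained part, the two are therefore exchangeable within each school type. We show that only the true error distribution produces this balance.

Section 2 sets out the model, and Section 3 reviews earlier work. Section 4 derives the balance equation and the estimators. Section 5 contains the main results, with the two longer proofs given in the Appendices. Section 6 summarizes the findings and their limits.

## 2. The model and formulation of the problem

### 2.1. Potential responses and assignment rule

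Let $\mathbf Y=(Y_0,Y_1)'$ be the scores that a pupil would obtain in a public and a private school. Let $T\in\{0,1\}$ be the type attended, $Y=Y_T$ the observed score and $X\in\mathbb R^2$ the covariates. Coordinates are indexed by 0 and 1, the unit vectors are $e_0,e_1$, and $|z|=|z_0|+|z_1|$. The model with an unknown rule (UR) assumes the following.

- UR(a): $\mathbf Y=BX+u$, where $B$ is a nonsingular matrix with rows $\beta_0',\beta_1'$. The error $u$ is independent of $X$, and its distribution $F$ satisfies $\int e^{b|u|}\,dF<\infty$ for some $b>0$.
- UR(b): $\Pr(T=1\mid \mathbf Y,X)=p(\mathbf Y)$ for a Borel function $p:\mathbb R^2\to[0,1]$, called the *rule*.
- UR(c): $X$ has a positive density on $\mathbb R^2$.

The errors are not centered, so they include the intercepts. Their dependence is unrestricted. We write $\theta=(B,F)$, $p_1=p$ and $p_0=1-p$.

For example, a family may choose the private school when $U(Y_0,Y_1,\eta)>0$. Here $U$ is any utility difference, and $\eta$ collects tastes, costs and forecast noise that are independent of $(X,u)$.

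**Remark 1.** Other covariates $v$ may enter $B$, $F$ and $p$ in any way, provided that UR(a)–UR(c) hold given $v$. The identification results then apply for each $v$. The estimation result is stated for a single stratum.

**Remark 2.** Condition UR(b) plays the role of the covariate that PL omit from their assignment model. The two models are not nested. PL specify $\Pr(T=t\mid Y_t,X)$ separately for each $t$, whereas here both probabilities are derived from one rule.

### 2.2. Formulation of the problem

The data are $n$ independent copies of $(X,T,Y)$. Their distribution determines the *sample distribution* $q=(q_0,q_1)$, where $q_t(dy\mid x)=\Pr(Y\in dy,T=t\mid X=x)$. For bounded $g$,

$$\int g(y)\,q_t(dy\mid x)=E\big[g(\beta_t'x+u_t)\,p_t(Bx+u)\big].\tag{2.1}$$

The problem is to recover $\theta$ from $q$ without knowing $p$. This yields the average treatment effect (ATE) $\tau=E(Y_1-Y_0)$ when $E|X|<\infty$. It also yields the variance $\sigma^2=\operatorname{Var}(Y_1-Y_0\mid X)$ of the individual effects and the proportion $\omega=\Pr(Y_1>Y_0)$ of pupils who gain.

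## 3. Existing methods

### 3.1. Rules that involve one response

If the assignment to group $t$ is modeled through $Y_t$ alone, the sample density is the product of a population density and an assignment probability. Miao, Ding and Geng (2016) study identification for normal and normal mixture populations. D'Haultfœuille (2010) and Li, Miao and Tchetgen Tchetgen (2023) give nonparametric results based on a covariate excluded from the rule. Zhang et al. (2016) consider additive errors with an unknown distribution. These results concern one marginal distribution. In (2.1) the product form is lost, because the unobserved response is integrated out against the unknown rule.

### 3.2. Latent variable and Roy models

The closest result is that of Heckman and Honoré (1990). They identify the joint distribution from covariate variation when the rule is known to be $p=1\{y_1>y_0\}$, the Roy model. Bayer, Khan and Timmins (2011), D'Haultfœuille and Maurel (2013) and Lee and Park (2023) allow nonpecuniary or nonlinear utility, with the choice still determined by the responses and observed variables. Carneiro, Hansen and Heckman (2003) allow unobserved costs and recover the joint distribution from a factor structure. Cherapanamjeri et al. (2023) estimate normal regressions under a known rule, and Wu and Xin (2024) recover outcome distributions for a given selection function.

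In general selection models the intercepts, and hence the ATE, are learned from units whose assignment is almost certain [Heckman (1990)]. This *identification at infinity* typically gives rates slower than $n^{-1/2}$ [Chamberlain (1986), Andrews and Schafgans (1998), Khan and Tamer (2010)]. The recent root-$n$ estimator of Kim and Lee (2026), for example, concerns the slopes only.

### 3.3. Restrictions on the dependence

Under ignorable assignment the joint distribution can only be bounded [Heckman, Smith and Clements (1997)]. Recent point identification results restrict the dependence between the responses, through their ranks or their joint support [Kawakami and Tian (2026), Koch and Imai (2026), Liang (2026)].

We know of no earlier result that identifies the joint distribution when both the dependence and a stochastic rule in the two responses are left unspecified.

## 4. An approach that leaves the rule unspecified

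### 4.1. A balance equation for the sample distribution

For a candidate $\tilde\theta=(\tilde B,\tilde F)$ and a test function $A$ on $\mathbb R\times\mathbb R^2$, define

$$R_t(A;\tilde\theta,q)=\iiint A(y,z)\,(y-z_t-2\tilde u_t)\;q_t\big(dy\mid \tilde B^{-1}(z+\tilde u)\big)\,\tilde F(d\tilde u)\,dz.\tag{4.1}$$

This expression is linear in $\tilde F$ and in $q$, and no rule appears in it.

**Lemma 1.** *If $q$ is generated by $\theta$ and any rule, then $R_t(A;\theta,q)=0$ for $t=0,1$, whenever the integral converges absolutely.*

*Proof.* Let $u,\tilde u$ be independent with distribution $F$. By (2.1),

$$R_t(A;\theta,q)=\int E\big[A(z_t+u_t+\tilde u_t,z)\,(u_t-\tilde u_t)\,p_t(z+u+\tilde u)\big]\,dz.$$

Interchanging $u$ and $\tilde u$ reverses the sign of the expectation. ∎

**Remark 3.** Altonji, Elder and Taber (2005) studied Catholic schools by supposing that selection on unobservables equals selection on observables. Lemma 1 is an exact statement of this kind, valid after the observables are reweighted to have the distribution of the unobservables. Its proof uses an exchangeable pair [Stein (1986)]. It is also related to the cross relation that removes an unknown input in blind channel identification [Xu et al. (1995)].

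### 4.2. Estimating the population model

Fix $a>0$, $L<\infty$ and a compact set $\mathcal B$ of nonsingular matrices. Let $\Theta$ consist of all pairs $(\tilde B,\tilde F)$ with $\tilde B\in\mathcal B$ and $\int e^{30a|u|}\,d\tilde F\le L$. This set is compact when distributions are given the weak topology. The numerical constants here and below are not optimized.

We say that a function is *dominated by* $W$ if it is twice continuously differentiable and its partial derivatives of orders 0, 1 and 2 are bounded in absolute value by $W$. Let $\mathcal A_t$ be the class of functions dominated by $\exp\{a(10|y-z_t|-3|z|)\}$. Define

$$Q(\tilde\theta,q)=\sum_{t=0}^1\ \sup_{A\in\mathcal A_t}|R_t(A;\tilde\theta,q)|.\tag{4.2}$$

Such suprema are taken to be infinite if one of the integrals fails to converge absolutely. By Lemma 1, $Q(\theta,q)=0$ whenever $q$ is generated by $\theta\in\Theta$.

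To estimate $q$, let $i(x)$ be the sampled unit whose covariates are nearest to $x$, with ties broken by index. If $|X_{i(x)}-x|\le1$ and $T_{i(x)}=t$, let $\hat q_t(\cdot\mid x)$ be a unit mass at $Y_{i(x)}$. Otherwise let it be zero. Like the ordered data estimator of Lewbel and Schennach (2007), this avoids estimating the covariate density.

The estimator $\hat\theta=(\hat B,\hat F)$ is any point of $\Theta$ at which $Q(\cdot,\hat q)$ is within $n^{-1/2}$ of its infimum. For each fixed $\tilde B$, the minimization over $\tilde F$ is a convex problem.

### 4.3. Estimation of treatment effects

Let $\hat\tau$ be the mean of $(\hat\beta_1-\hat\beta_0)'X+u_1-u_0$ when $X$ is drawn from its empirical distribution and $u$ independently from $\hat F$. Let $\hat\omega$ be the probability that this variable is positive. Let $\hat\sigma^2$ be the variance of $u_1-u_0$ under $\hat F$.

## 5. Foundation of the approach

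### 5.1. Identification of the joint distribution

The *spectrum* of a bounded function is the support of its Fourier transform as a tempered distribution.

**Definition 1.** A rule is *confined* if, for some $t$ and some vector $c\ne0$,

$$\int_{|\mathbf y-z|\le1}p_t(\mathbf y)\,d\mathbf y\to0\quad\text{as }|c'z|\to\infty.$$

It is *trigonometric* if neither coordinate projection of its spectrum has a finite accumulation point.

Under a confined rule, one treatment is chosen essentially only in a strip of the plane. Trigonometric rules include constant rules and rules that are periodic in both arguments. We call a rule *monotone* if it is nondecreasing or nonincreasing in $y_0$, and likewise in $y_1$. The directions need not be known.

**Result 1.** *Assume UR(a)–UR(c), and suppose that $p$ is neither confined nor trigonometric.*

*(a) Among the pairs allowed by UR(a), $\theta$ is the only solution of $R_t(A;\tilde\theta,q)=0$ for $t=0,1$ and all $A\in C_c^\infty(\mathbb R^3)$. Hence every UR model with the same sample distribution has the same $B$ and $F$, whatever its rule.*

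*(b) Such a model also has the same rule almost everywhere, unless the characteristic function of $F$ vanishes on a whole horizontal line and on a whole vertical line.*

*(c) Every monotone rule that is not almost everywhere constant satisfies the hypothesis.*

*Proof.* Replacing $X$ by $BX$, we may take $B=I$. Write $\tilde B=I+\Delta$, where $\Delta$ has rows $\Delta_t'$. Let $u\sim F$ and $\tilde u\sim\tilde F$ be independent, and put

$$w=\tilde B^{-1}\tilde u,\qquad V=u+w,\qquad J_t(dv)=E\big[(u_t-w_t)\,1\{V\in dv\}\big].$$

Substituting $\tilde Bz$ for $z$ in (4.1) gives

$$\frac{R_t\big(A(\cdot,\tilde B^{-1}\cdot);\tilde\theta,q\big)}{|\det\tilde B|}=\int E\Big[A(z_t+V_t,z)\,\{u_t-w_t-\Delta_t'(z+2w)\}\,p_t(z+V)\Big]dz.\tag{5.1}$$

(a) Suppose that (5.1) vanishes for all $A\in C_c^\infty$. By dominated convergence, for each bounded smooth $g$ and almost every $z$,

$$E\big[g(z_t+V_t)\,\{u_t-w_t-\Delta_t'(z+2w)\}\,p_t(z+V)\big]=0.\tag{5.2}$$

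Taking $g=1$ shows that $|\Delta_t'z|\,E\,p_t(z+V)$ is essentially bounded. Choose $v^*$ with $\pi^*=\Pr(|V-v^*|\le1)>0$. For every $z^*$,

$$\pi^*\int_{|\mathbf y-z^*|\le1}p_t(\mathbf y)\,d\mathbf y\le\int_{|z-z^*+v^*|\le2}E\,p_t(z+V)\,dz.$$

If $\Delta_t\ne0$, the right-hand side tends to zero as $|\Delta_t'z^*|\to\infty$, and the rule is confined. Therefore $\Delta=0$.

Let $\varphi,\tilde\varphi$ be the characteristic functions of $F,\tilde F$. They are real analytic on $\mathbb R^2$, and

$$\hat J_t(\xi)=\int e^{i\xi'v}J_t(dv)=-i\,(\tilde\varphi\,\partial_t\varphi-\varphi\,\partial_t\tilde\varphi)(\xi).$$

Take $g(y)=e^{isy}$ in (5.2) and apply the Fourier transform in $z$. The product of $\hat J_t(\xi+se_t)$ with the transform of $p_t$ is zero. Consequently,

$$\hat J_t(\xi+se_t)=0\quad\text{for all real }s\text{ and all }\xi\text{ in the spectrum of }p_t.\tag{5.3}$$

The spectra of $p_0$ and $p_1$ agree away from the origin. Both also contain the origin. Indeed, there are Schwartz probability densities $k$ whose spectra lie in an arbitrarily small neighborhood of zero. If the origin were outside the spectrum of $p_t$, then $k*p_t=0$ for such a $k$. This would give $p_t=0$ almost everywhere, which is a trigonometric rule. Denote the common spectrum by $S$.

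One projection of $S$ has a finite accumulation point. By symmetry, let it be the projection on the $\xi_0$ axis. For each $\xi_1$, (5.3) says that the analytic function $\hat J_1(\cdot,\xi_1)$ vanishes on this projection. Hence $\hat J_1\equiv0$. Since $0\in S$, we also have $\hat J_0(\cdot,0)\equiv0$. Near the origin, $\tilde\varphi/\varphi$ is therefore constant along vertical lines and along the horizontal axis. It equals 1 there, and analyticity gives $\tilde F=F$. The last assertion of (a) follows from Lemma 1.

(b) Suppose that $(\theta,\tilde p)$ also generates $q$. Apply the same Fourier argument to (2.1). It gives $\varphi(\xi+se_t)=0$ for all $s$, both values of $t$ and every $\xi$ in the spectrum of $p-\tilde p$. Under the stated condition this spectrum is empty.

(c) For a nonconstant monotone rule, each $p_t$ is bounded away from zero on a translated quadrant, so the rule is not confined. If it were trigonometric, the origin would be isolated in $S$. For a suitable density $k$ as above, $k*p$ would be a bounded function with spectrum $\{0\}$, and hence a constant. Each difference $p(\cdot+se_t)-p$ has one sign and would be annihilated by convolution with $k$. All these differences would vanish almost everywhere, making $p$ constant. ∎

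The use of logarithmic derivatives of characteristic functions in (a) is familiar from arguments based on Kotlarski (1967).

**Remark 4.** Neither excluded class can be admitted as a whole.

(i) A constant rule reveals at most the marginals of $F$. Thus, for nondegenerate $u_0,u_1$ and a monotone rule, the joint distribution is identified *if and only if* the assignment is nonignorable.

(ii) Let $p$ have period 1 in each argument, and let $u$ be the sum of a vector $u^*$ and an independent vector uniform on the unit square. Then (2.1) depends on $u^*$ only through its marginals.

(iii) Let $p=\exp(-y_0^2/2)$, $Y_0=X_0+u_0$ and $Y_1=\lambda X_0/2+X_1+\lambda u_0+\eta$. Take $u_0\sim N(0,1)$ and $\eta\sim N(0,1-\lambda^2/2)$ independent. Given $T=1$ and $X=x$, we have $u_0\sim N(-x_0/2,1/2)$ and hence $Y\sim N(x_1,1)$. All $|\lambda|<\sqrt2$ give the same sample distribution.

**Remark 5.** One excluded covariate does not suffice, even with normal errors. Let $X$ be scalar, $Y_0=u_0$ and $Y_1=X+u_1$, with jointly normal errors having zero means, unit variances and correlation $r$. Let $T=1\{Y_1-rY_0+\eta>0\}$, with $\eta$ an independent standard normal variable. Then $T=1\{X+\zeta>0\}$, where $\zeta=u_1-ru_0+\eta$. The distributions of $(u_0,\zeta)$ and $(u_1,\zeta)$ depend only on $r^2$, so the sign of $r$ is not identified.

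#### Further identification results

Condition UR(c) can be dropped if attention is restricted to errors that contain an independent nonsingular normal component. In that case (2.1) is real analytic in $x$. The sample distribution on any nonempty open set of covariate values then determines it everywhere, and Result 1 applies.

The method also extends to $m\ge2$ school types. Let $X,\mathbf Y\in\mathbb R^m$, let $B$ be nonsingular, and let $p_t(\mathbf Y)$ be the probability of type $t$.

**Result 2.** *Assume the $m$-dimensional versions of UR(a)–UR(c), with a rule that is not confined. Suppose that for each $t$ there is an open interval of values of $y_t$ over which $p_t$ is not almost everywhere zero and*

$$p_t(\mathbf y)\le C\exp\Big(-\epsilon\max_{s\ne t}y_s\Big)$$

*for some $C,\epsilon>0$. Then $B$ and $F$ are identified.*

*Proof.* Lemma 1, equation (5.2) and the proof that $\Delta=0$ are unchanged. Choose a smooth $g$ with compact support in the interval and with $g(y_t)p_t(\mathbf y)$ not almost everywhere zero. Let the vector $\eta$ have entry zero in position $t$ and small positive entries elsewhere. Then $P(\mathbf y)=e^{\eta'\mathbf y}g(y_t)p_t(\mathbf y)$ is integrable, and (5.2) gives $\int P(z+v)e^{-\eta'v}J_t(dv)=0$ for almost every $z$. The Fourier transform of $P$ is nonzero on an open set, while that of $e^{-\eta'v}J_t(dv)$ is real analytic. Hence $J_t=0$ for every $t$. The gradient of $\tilde\varphi/\varphi$ vanishes near the origin, so $\tilde F=F$. ∎

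The Roy rule and multinomial logit and probit rules with positive coefficients on the scores satisfy these conditions. The analyst need not know which rule applies.

### 5.2. Practical identifiability and goodness of fit

We return to two school types. PL stress that an identifiable model can be nearly indistinguishable from one with very different implications. The next result bounds this possibility under the following condition.

- UR(d): The rule is monotone. For each $t$ there is a bounded open interval $I_t$ such that $0<\int e^{30a|s|}\,|dP_t(s)|<\infty$. Here $P_t(s)$ is the integral of $p$ over $y_t\in I_t$, with the other response held at $s$.

Thus the rule depends on both responses and approaches its limits exponentially fast within two strips. The condition holds for the Roy rule. It holds for probit rules with index $\gamma+\delta_0y_0+\delta_1y_1$ when $\delta_0\delta_1\ne0$, and for the corresponding logistic rules when $30a<\min_t|\delta_t|$.

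Let $\mathcal G_t$ be the class of functions $G(y,x)$ dominated by $\exp\{a(11|y-\beta_t'x|-2|Bx|)\}$. We measure lack of fit by

$$d(\tilde q,q)=\sum_{t=0}^1\ \sup_{G\in\mathcal G_t}\Big|\iint G(y,x)\,(\tilde q_t-q_t)(dy\mid x)\,dx\Big|.$$

This distance uses only smooth test functions and, for a given residual, discounts extreme covariate values exponentially.

**Result 3.** *Let $q$ be generated by $\theta\in\Theta$ and a rule satisfying UR(d). For every polynomial $\psi$ there is a constant $C$ such that, for all $\tilde\theta\in\Theta$ and all pairs $\tilde q$ of sub-probability kernels,*

$$|\tilde B-B|+\Big|\int\psi\,d\tilde F-\int\psi\,dF\Big|\le C\,\{Q(\tilde\theta,\tilde q)+d(\tilde q,q)\}.\tag{5.4}$$

*Moreover, $\tilde F\to F$ weakly as the right-hand side tends to zero. If $\tilde q$ is generated by $\tilde\theta$ and any rule at all, the right-hand side equals $C\,d(\tilde q,q)$.*

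The proof is given in Appendix A. To read the result as a statement about goodness of fit, let $q$ be a working model, say with normal errors and a logistic rule, and let $\tilde q$ be the truth. Within $\Theta$, no departure from normality or from the logistic form can bias the ATE or the error covariance by more than a constant times the lack of fit that it causes.

**Remark 6.** The bound is linear because the two groups complement each other. Group 1 displays $u_1$ directly but displays $u_0$ only through the choice. It gives good control of the region where $|u_0|$ is not much larger than $|u_1|$. Group 0 covers the rest of the plane, and identity (A.5) below transfers information between them. The constant $C$ depends on $\theta$, $p$, $\psi$ and $\Theta$. By Remark 4(i), it cannot in general stay bounded as the rule approaches a constant.

### 5.3. Rate of convergence of the estimators

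We add one condition for estimation.

- UR(e): $F$ has a continuously differentiable density $f$ with $\int e^{30a|u|}|\nabla f(u)|\,du<\infty$. The density of $X$ is at least $c\,e^{-a|Bx|}$ for some $c>0$.

If $X$ has a multivariate $t$ distribution, the second requirement holds for every $a>0$. Normal or bounded covariates do not satisfy it.

**Lemma 2.** *If $q$ is generated by $\theta\in\Theta$ and any rule, and UR(e) holds, then $d(\hat q,q)=O_P(n^{-1/2})$.*

The proof is given in Appendix B.

**Result 4.** *Assume UR(a)–UR(e) and $\theta\in\Theta$. Then $\hat F\to F$ weakly in probability and, for every polynomial $\psi$,*

$$|\hat B-B|+\Big|\int\psi\,d\hat F-\int\psi\,dF\Big|=O_P(n^{-1/2}).$$

*In particular, $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$ and $\hat\omega\to\omega$ in probability. If $E|X|^2<\infty$, then also $\hat\tau-\tau=O_P(n^{-1/2})$.*

*Proof.* Take $B=I$. For $A\in\mathcal A_t$, the quantity $R_t(A;\theta,\hat q)$ is the integral against $\hat q_t(dy\mid x)\,dx$ of

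$$G(y,x)=\int A(y,x-u)\,(y-x_t-u_t)\,F(du).$$

The integrand is dominated by a constant times $\exp\{a(11|y-x_t|-2|x|+14|u|)\}$. Hence $G$ lies in a fixed multiple of $\mathcal G_t$. Lemmas 1 and 2 give $Q(\theta,\hat q)\le C\,d(\hat q,q)=O_P(n^{-1/2})$, and so $Q(\hat\theta,\hat q)=O_P(n^{-1/2})$. Now apply Result 3 with $(\tilde\theta,\tilde q)=(\hat\theta,\hat q)$. The assertion about $\hat\omega$ follows from weak convergence, since $Y_1-Y_0$ has a continuous distribution. If $\hat\theta$ is not chosen measurably, the statements hold in outer probability. ∎

## 6. Summary remarks

Selection on the potential responses is usually regarded only as a source of bias. In the UR model it is also what reveals their joint distribution. Any nonconstant monotone rule suffices, and its form need not be known. Under the further conditions UR(d) and UR(e), the ATE and the variance of the individual effects are estimable at the parametric rate, with both the error distribution and the rule nonparametric. Result 3 gives, for this model, a precise version of the idea of PL that a good fit of the sample distribution supports the causal conclusion.

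The protection concerns the error distribution and the rule. It does not extend to failures of linearity, of independence between the errors and the covariates, or of the exclusion in UR(b). The Irish analysis of PL excludes a single binary covariate, so the results do not apply to it directly. We have not derived a limiting distribution for the estimators, a rate for $\hat\omega$ or an efficient algorithm for (4.2).

## Appendix A: Proof of Result 3

Take $B=I$, which changes $d$ by at most a constant factor. Take $a=1$; for general $a$, all exponential rates below are multiplied by $a$. We use $\Delta,w,V,J_t$ as in the proof of Result 1.

The left-hand side of (5.4) is bounded on $\Theta$. It therefore suffices to consider an arbitrary sequence $(\tilde\theta,\tilde q)$ with $Q(\tilde\theta,\tilde q)+d(\tilde q,q)\le\varepsilon\to0$, and to show that $\tilde\theta\to\theta$ and that the left-hand side is $O(\varepsilon)$. The index of the sequence is suppressed. Constants may depend on fixed test functions but not on this index.

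**Step 1: Convergence.** Fix $A\in C_c^\infty$. A change of variables gives

$$R_t(A;\tilde\theta,q)=|\det\tilde B|\int\Big\{\iint A(y,\tilde Bx-\tilde u)(y-\tilde\beta_t'x-\tilde u_t)\,q_t(dy\mid x)\,dx\Big\}\tilde F(d\tilde u).$$

The expression in braces is continuous in $(\tilde B,\tilde u)$ and is $O(1+|\tilde u|)$. Hence $R_t(A;\cdot,q)$ is continuous on $\Theta$.

For $|\tilde u|\le r$, the inner integrand lies in a multiple of $\mathcal G_t$ that depends only on $A$, $r$ and $\mathcal B$. Replacing $q$ by $\tilde q$ changes this part of the integral by $O(\varepsilon)$. The part with $|\tilde u|>r$ is uniformly small for large $r$ under either kernel, because both have mass at most one. Since $R_t(A;\tilde\theta,\tilde q)=O(\varepsilon)$, it follows that $R_t(A;\tilde\theta,q)\to0$. By compactness and Result 1(a) and (c), $\tilde\theta\to\theta$.

We may now assume that $|\tilde B^{-1}z-z|\le|z|/10$ for all $z$. Then $Ee^{15|w|}\le L$, and the distribution of $w$ converges weakly to $F$.

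**Step 2: What each group determines.** Call a measurable function $h$ on $\mathbb R^2$ *$t$-admissible* if

$$|h(v)|\le C\exp(6|v_t|-4|v_{1-t}|).$$

Let $\mathcal H_t$ consist of the smooth functions whose derivatives of every order, including zero, are $t$-admissible. We describe the case $t=1$; the case $t=0$ follows by interchanging the coordinates.

For $g\in C_c^\infty(I_1)$, put $\bar p^g(s)=\int g(y)p_1(s,y)\,dy$. Let $\mu_1^g$ be the image of the Stieltjes measure $d\bar p^g$ under $s\mapsto(-s,0)$. By monotonicity, $|d\bar p^g|\le(\sup|g|)\,|dP_1|$. Thus $\mu_1^g$ has an exponential moment of order 30.

For $h\in\mathcal H_1$, take

$$A(y,z)=g(y)\,(\partial_0h)(-z_0,\,y-z_1).$$

Since $g$ has compact support and $6|z_1|-4|z_0|+|z|=10|z_1|-3|z|$, both $A$ and $A(\cdot,\tilde B^{-1}\cdot)$ lie in a fixed multiple of $\mathcal A_1$. So the left-hand side of (5.1), with $\tilde q$ in place of $q$, is $O(\varepsilon)$. That quantity is the integral against $\tilde q_1(dy\mid x)\,dx$ of

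$$G(y,x)=E\big[A(y,x-w)\{y-\tilde\beta_1'(x+w)\}\big].$$

The function inside the expectation is dominated by $C\exp(11|y-x_1|-2|x|+14|w|)$. Hence $G$ lies in a fixed multiple of $\mathcal G_1$, and (5.1) itself is $O(\varepsilon)$.

Substitute $\mathbf y=z+V$ in (5.1). Integrate by parts in $y_0$ in the term that does not contain $\Delta_1$. This gives

$$\int h\,d(\mu_1^g*J_1)=\Delta_1'\,E\!\int(\mathbf y+w-u)\,g(y_1)p_1(\mathbf y)\,\partial_0h(V_0-y_0,V_1)\,d\mathbf y+O(\varepsilon).\tag{A.1}$$

After integration over $\mathbf y$ and $u$, the integrand on the right is continuous in $w$ and is $O(e^{7|w|})$. By uniform integrability, its expectation converges to the value obtained with $w\sim F$. In that limit the term $w-u$ contributes zero, by symmetry. For both groups we therefore have

$$\int h\,d(\mu_t^g*J_t)=\Delta_t'\,\ell_t^g(h)+O(\varepsilon)+o(|\Delta|),\qquad h\in\mathcal H_t,\tag{A.2}$$

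where the vector $\ell_t^g(h)$ does not vary along the sequence. Let $V^*\sim F*F$, and write $yg$ for the function $y\mapsto yg(y)$. Another integration by parts gives the components of $\ell_1^g(h)$:

$$\begin{aligned}\ell_{10}^g(h)&=E\int h(V_0^*-s,V_1^*)\,\{\bar p^g(s)\,ds+s\,d\bar p^g(s)\},\\ \ell_{11}^g(h)&=\int h\,d(\mu_1^{yg}*F*F).\end{aligned}\tag{A.3}$$

**Step 3: An identity linking the two groups.** By UR(d), we can choose $g_t\in C_c^\infty(I_t)$ of one sign such that $\mu_t=\mu_t^{g_t}$ is a probability measure. Let $\kappa$ be the standard normal density on $\mathbb R^2$, and define

$$K_t=\kappa*\mu_0*\mu_1*J_t,\qquad \Gamma=\kappa*\mu_0*\mu_1*F*F.$$

The probability measure $\Gamma$ is fixed and has an exponential moment of order 30. If $h$ is $t$-admissible, then $h^{(t)}(v)=\int h(v+v')\,(\kappa*\mu_{1-t})(dv')$ belongs to $\mathcal H_t$. Hence (A.2) gives

$$\int h\,dK_t=\Delta_t'\,\ell_t^{g_t}(h^{(t)})+O(\varepsilon)+o(|\Delta|).\tag{A.4}$$

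Let $\gamma\sim\Gamma$, and define $\mathcal D_j\chi(v)=E[(v_j-\gamma_j)\chi(v+\gamma)]$ for $j=0,1$. We claim that, for every measurable $\chi$ of polynomial growth,

$$\int\mathcal D_0\chi\,dK_1=\int\mathcal D_1\chi\,dK_0.\tag{A.5}$$

Each side integrates $\chi$ against a signed measure with an exponential moment. It is therefore enough to check $\chi(v)=e^{s'v}$ for small $s\in\mathbb R^2$. Let $M$ be the moment generating function of $\Gamma$, and let $\varrho(s)=Ee^{s'w}/Ee^{s'u}$. The definition of $J_t$ gives

$$\int e^{s'v}K_t(dv)=-M(s)\,\partial_t\varrho(s).\tag{A.6}$$

The left-hand side of (A.5) is then

$$M\,\partial_0(-M\partial_1\varrho)+(\partial_0M)\,M\,\partial_1\varrho=-M^2\,\partial_0\partial_1\varrho.$$

This is symmetric in the two indices, which proves the claim.

**Step 4: The coefficients.** Call a fixed linear form in $\Delta$ *controlled* if its value along the sequence is $O(\varepsilon)+o(|\Delta|)$. The controlled forms make up a linear subspace of a four-dimensional space. In particular, a limit of controlled forms is controlled. We show that each entry of $\Delta$ is controlled.

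Take $\chi=\kappa(\cdot-re_0)$ with $r$ real, and put $\bar\kappa(v)=E\kappa(v+\gamma)>0$. Then

$$\mathcal D_0\chi=(r\bar\kappa+\mathcal D_0\kappa)(\cdot-re_0),\qquad \mathcal D_1\chi=(\mathcal D_1\kappa)(\cdot-re_0).$$

The functions $\bar\kappa$ and $\mathcal D_j\kappa$ are $O(e^{-4|v|})$, so each of their translates is admissible for both groups. By (A.4) and (A.5), the form

$$\Lambda_r(\Delta)=\Delta_1'\,\ell_1^{g_1}\big((\mathcal D_0\chi)^{(1)}\big)-\Delta_0'\,\ell_0^{g_0}\big((\mathcal D_1\chi)^{(0)}\big)$$

is controlled for every $r$.

The measure in braces in (A.3) is the sum of a bounded density and a finite measure. Hence, if $h$ is continuous and $O(e^{-|v|})$, both vectors $\ell_t^{g_t}(h(\cdot-re_0))$ are bounded in $r$. By dominated convergence, as $r\to\pm\infty$,

$$\ell_1^{g_1}\big(h(\cdot-re_0)\big)\to\Big(\bar p^{g_1}(\mp\infty)\,E\!\int h(s,V_1^*)\,ds,\ \ 0\Big)'.$$

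It follows that $\Lambda_r/r$ converges to a positive constant times $\bar p^{g_1}(\mp\infty)\,\Delta_{10}$. The two limits of $\bar p^{g_1}$ differ by one, so at least one is nonzero. Thus $\Delta_{10}$ is controlled.

For $\Delta_{11}$, write $g=g_1$ and fix $\zeta\in\mathbb R^2$. Apply (A.2) to the two pairs

$$\Big(g,\ \int\kappa(\cdot+v'-\zeta)\,\mu_1^{yg}(dv')\Big)\quad\text{and}\quad\Big(yg,\ \int\kappa(\cdot+v'-\zeta)\,\mu_1^{g}(dv')\Big).$$

The left-hand sides coincide, because convolution is commutative. Subtract, and use (A.3) and the control of $\Delta_{10}$. We find that

$$\Delta_{11}\int\kappa(\cdot-\zeta)\,d\big\{(\mu_1^{yg}*\mu_1^{yg}-\mu_1^{g}*\mu_1^{y^2g})*F*F\big\}$$

is controlled. The integral over $\zeta$ of the coefficient of $\Delta_{11}$ is the total mass of the measure in braces. This mass equals minus the variance of the probability density $g(y)\{p_1(+\infty,y)-p_1(-\infty,y)\}$, and so it is nonzero. The coefficient is therefore nonzero for some $\zeta$, and $\Delta_{11}$ is controlled.

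The same arguments apply to $\Delta_{01}$ and $\Delta_{00}$. Hence $|\Delta|=O(\varepsilon)+o(|\Delta|)$, which gives $|\Delta|=O(\varepsilon)$. By (A.4),

$$\int h\,dK_t=O(\varepsilon)\quad\text{for every fixed }t\text{-admissible }h.\tag{A.7}$$

**Step 5: The moments.** Put $E_s(v)=e^{s'v}/M(s)$. For a multi-index $\alpha$, the function $H=\partial_s^\alpha E_s|_{s=0}$ is a polynomial. By (A.6),

$$\int H\,dK_t=-\partial^\alpha\partial_t\varrho(0).\tag{A.8}$$

Polynomials are not admissible, so we divide $H$ between the two groups by means of (A.5).

Direct calculation gives $\mathcal D_0\{e^{s'v}/M(s)^2\}=\partial E_s(v)/\partial s_0$. Define

$$\chi_\pm(v)=\partial_s^\alpha\Big|_{s=0}\int_{\mp5}^{s_0}\frac{e^{\sigma v_0+s_1v_1}}{M(\sigma,s_1)^2}\,d\sigma.$$

The function $M$ is finite, smooth and positive at all the real arguments involved. For some polynomials $P_\pm$,

$$\mathcal D_0\chi_\pm=H-e^{\mp5v_0}P_\pm(v_1),\qquad |\chi_\pm(v)|\le C(1+|v|)^{|\alpha|}\max(1,e^{\mp5v_0}).$$

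Now put

$$\chi=\chi_+\,1\{v_0>|v_1|\}+\chi_-\,1\{-v_0>|v_1|\}.$$

This function has polynomial growth. It vanishes when $|v_0|\le|v_1|$, and $\chi_\pm-\chi$ vanishes when $\pm v_0>|v_1|$. For all $v$, therefore,

$$\begin{aligned}|\chi(v)|&\le C(1+|v|)^{|\alpha|}e^{5(|v_0|-|v_1|)},\\ |\chi_\pm(v)-\chi(v)|&\le C(1+|v|)^{|\alpha|}e^{5(|v_1|\mp v_0)}.\end{aligned}$$

The operators $\mathcal D_j$ preserve these bounds, apart from raising the power of $1+|v|$ by one. The first bound shows that $\mathcal D_1\chi$ is 0-admissible. Next,

$$H-\mathcal D_0\chi=e^{\mp5v_0}P_\pm(v_1)+\mathcal D_0(\chi_\pm-\chi).$$

Use the upper signs for $v_0\ge0$ and the lower signs for $v_0<0$. The second bound then shows that $H-\mathcal D_0\chi$ is 1-admissible. By (A.5) and (A.7),

$$\int H\,dK_1=\int(H-\mathcal D_0\chi)\,dK_1+\int\mathcal D_1\chi\,dK_0=O(\varepsilon).$$

Interchanging the coordinates gives $\int H\,dK_0=O(\varepsilon)$.

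By (A.8), every derivative of $\varrho$ of positive order at the origin is $O(\varepsilon)$. Since $Ee^{s'w}=\varrho(s)Ee^{s'u}$ and $\varrho(0)=1$, each moment of $w$ differs from the corresponding moment of $u$ by $O(\varepsilon)$. The same holds for $\tilde u=(I+\Delta)w$. This proves (5.4). ∎

## Appendix B: Proof of Lemma 2

Again take $B=I$ and $a=1$. Nearest neighbors are then defined by an equivalent norm, which affects only the constants. Let $\rho(x)$ be the smaller of 1 and the distance from $x$ to the nearest sampled covariate vector. By UR(e), $\Pr\{\rho(x)>r\}\le\exp(-cnr^2e^{-|x|})$ for $r<1$, with a new constant $c>0$. Hence

$$E\rho(x)^2\le Ce^{|x|}/n.\tag{B.1}$$

Fix $t$. Let $W(y,x)$ be obtained from $\exp(12|y-x_t|-|x_0|-|x_1|)$ by replacing each absolute value $|s|$ by $(1+s^2)^{1/2}$. The functions $G/W$, $G\in\mathcal G_t$, form a bounded set in the Sobolev space $H^2(\mathbb R^3)$. It therefore suffices to bound the measure $W\,(\hat q_t-q_t)(dy\mid x)\,dx$ in the dual Hilbert space $H^{-2}$. By the Sobolev embedding theorem, the $H^{-2}$ norm of a measure is at most a constant times its total variation. We condition on $X_1,\ldots,X_n$.

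*Variance.* Let $S_i$ be the set of points within distance 1 of $X_i$ for which $i(x)=i$. The measure $W\hat q_t$ is a sum of conditionally independent terms, one for each unit. The $i$th term has norm at most $Ce^{12|u^{(i)}|}\int_{S_i}e^{-|x|}dx$, where $u^{(i)}$ is the error of unit $i$. If $x,x'\in S_i$ and $\rho(x')\le\rho(x)$, then $|x-x'|\le C\rho(x)$. Since $Ee^{24|u|}<\infty$, the conditional variance in $H^{-2}$ is at most

$$C\sum_i\Big(\int_{S_i}e^{-|x|}dx\Big)^2\le C\int e^{-2|x|}\rho(x)^2\,dx.$$

By (B.1), this has expectation $O(1/n)$.

*Bias.* For $x\in S_i$, the conditional mean of $\hat q_t(\cdot\mid x)$ is $q_t(\cdot\mid X_i)$. The measure $q_t(\cdot\mid x)$ is the $y_t$ marginal of $f(\mathbf y-x)p_t(\mathbf y)\,d\mathbf y$. The weighted total variation of the difference is therefore at most

$$\int W(y_t,x)\,|f(\mathbf y-X_i)-f(\mathbf y-x)|\,d\mathbf y\le Ce^{-|x|}\rho(x),$$

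by the condition on $\nabla f$. The same bound holds outside the sets $S_i$, where $\hat q_t=0$ and $\rho=1$. The conditional bias thus has norm at most $C\int e^{-|x|}\rho(x)\,dx$. By (B.1), this has expectation $O(n^{-1/2})$. Markov's inequality completes the proof. ∎
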